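# Minimax rates and rounds of interaction in a class of weighted network models under edge differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy degree sequence can be published in one round and without a trusted curator. We determine what this simplicity costs in estimating $n$ bounded node parameters. The transformed weights are $\mu(\alpha_i+\alpha_j)$ plus independent errors, where the link $\mu$ is known and bi-Lipschitz and the errors have any known log-concave density. Privacy is pure, with $\epsilon\le1$.

We find the minimax rate with a curator, and for $k$-round local protocols that use each edge in one round only. The constants do not depend on $k$ or on the shape of the density. Noisy degrees of clipped weights are rate optimal among all one-round protocols. For fixed $\epsilon$, they match the curator if and only if the Fisher information is finite. For Pareto or uniform weights and fixed $\epsilon$, the $k$-round rate is $n^{-1+2^{-k}}$, and we prove the lower bound $n^{-1+4^{-k}}$ when edges may be reused. In both cases $\Theta(\log\log n)$ rounds are necessary and sufficient to reach the curator's rate $1/n$.

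AMS 2000 subject classifications: Primary 62C20; secondary 62F12.

Keywords and phrases: Degree, Differential privacy, Interaction, Minimax rate, Network data, Nonregular model.

## 1. INTRODUCTION

The weights in a network record call durations, payments and other sensitive quantities. A standard way to protect them is to publish the degrees with Laplace noise [Dwork et al. (2006)]. Nobody has to see the whole network, since each node can perturb its own degree, and each node speaks only once.

Karwa and Slavković (2016) developed inference from such a release in the $\beta$-model, and Fan, Zhang and Yan (2020) treated finitely many weight levels. Luo and Qin (2022) proposed one moment method for a whole class of models in which the law of an edge depends on $\alpha_i+\alpha_j$, including models whose degrees are not sufficient. Chang et al. (2024) perturbed the edges instead. Mandal and Nandy (2026) studied minimax rates in graph and hypergraph $\beta$-models. For graphs with bounded parameters and a fixed privacy level, all these rates are $n^{-1/2}$ up to logarithms.

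A class with a general weight distribution raises a further question: for which distributions is the noisy degree sequence the right release, and what should replace it otherwise? Densities with jumps or steep boundaries permit one-sample rates as fast as $1/n$ [Ibragimov and Has'minskii (1981); see also Compton and Valiant (2025) and Wang and Gao (2026)]. In a network, however, the position of the jump on edge $(i,j)$ depends on both parameters. Node $i$ can exploit it only as accurately as it knows $\alpha_j$. This suggests that the nodes must interact.

Interaction is known to matter in local privacy for pointer chasing [Joseph, Mao and Roth (2020)] and for quadratic functionals [Butucea, Rohde and Steinberger (2023)]. Under local edge privacy its role has been studied for subgraph counts [Imola, Murakami and Chaudhuri (2021); Eden et al. (2023); Chen and Peng (2026)]. Lower bounds are difficult there, because every edge is held by two parties and only one entry of a party's data is protected at a time. We know of no earlier result showing that parameter estimation in a network model needs an unbounded number of rounds.

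This paper answers the question for bounded parameters, a known bi-Lipschitz link and every known log-concave error density, under pure privacy with $\epsilon\le1$.

First, we find the minimax rate with a curator, and with $k$ local rounds when each edge is used in one round only. Both rates are determined by a truncated Fisher information $I(\lambda)$. One round turns precision $\lambda$ into precision of order $\sqrt{nI(\lambda)}$, and no such protocol does better.

Second, we prove a lower bound for protocols that reuse edges freely. It shows that $\Theta(\log\log n)$ rounds are needed to match a curator whenever $I$ grows as a power and $\epsilon$ is fixed.

Finally, we show that noisy degrees of clipped weights are always rate optimal in one round. For fixed $\epsilon$, they match a curator exactly when the Fisher information is finite.

Section 2 gives the model and the estimators. Section 3 states the results, and Section 4 applies them. Section 5 discusses limitations. The proofs are in the Appendix.

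## 2. ESTIMATION FROM DIFFERENTIALLY PRIVATE REPORTS

Consider an undirected network on nodes $1,\dots,n$ with weights $a_{ij}$. Suppose that a known one-to-one transformation, such as the logarithm, turns $a_{ij}$ into
$$y_{ij}=\mu(\alpha_i+\alpha_j)+\xi_{ij},\qquad 1\le i<j\le n. \tag{2.1}$$
Throughout, $n\ge1024$, $0<\epsilon\le1$, and the following conditions hold.

**(C1)** The $\xi_{ij}$ are independent with a known log-concave density $f$ of variance one.

**(C2)** The parameter $\alpha$ lies in $[-1,1]^n$. The link $\mu$ is known and continuously differentiable, with $1/M\le\mu'\le M$ on $[-2,2]$.

We extend $\mu$ to the line with the same bounds. Another variance or another compact parameter interval reduces to this case by an affine change, which alters only $M$.

### 2.1 Differential privacy

Write $Y=(y_{ij})$, and let $Y_i$ be its $i$th row. A central mechanism $Q$ is $\epsilon$-edge private if $Q(S\mid Y)\le e^\epsilon Q(S\mid Y')$ for all events $S$, whenever $Y$ and $Y'$ differ in one weight, by any amount. All output spaces are standard Borel.

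**Definition 2.1 (Local protocol).** Let $\Pi_0$ be public randomness. In round $t=1,\dots,k$, each node $i$ publishes a message $Z_{it}$ drawn from a kernel $Q_{it}(\cdot\mid\Pi_{t-1},Y_i)$. The draws are conditionally independent across nodes. The transcript $\Pi_t$ consists of $\Pi_{t-1}$ and these messages.

The protocol is $\epsilon$-edge private if there are budgets $\epsilon_{ijt}\ge0$, which may depend on $\Pi_{t-1}$, such that:

- changing $y_{ij}$ changes the probabilities under $Q_{it}$ by a factor of at most $e^{\epsilon_{ijt}}$;
- $\sum_t(\epsilon_{ijt}+\epsilon_{jit})\le\epsilon$ for every edge and every transcript.

Edge $(i,j)$ is *used* in round $t$ if $\epsilon_{ijt}+\epsilon_{jit}>0$. The protocol is *sequential* if each edge is used in at most one round along every transcript. Without this restriction it is *fully interactive*.

A sequential protocol may choose its edges adaptively, and both endpoints may report on an edge. Every one-round protocol is sequential. The transcript of any local protocol is the output of an $\epsilon$-edge private central mechanism.

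### 2.2 Estimation

**Noisy degrees.** One unbounded weight can move a degree by any amount, so the weights must be clipped. Let $\psi_0(y)$ be $y-\mu(0)-E\xi$ clipped to $[-2M-2,2M+2]$. Node $i$ publishes
$$\tilde d_i=\sum_{j\ne i}\psi_0(y_{ij})+e_i, \tag{2.2}$$
where $e_i$ is Laplace with scale $(8M+8)/\epsilon$. This costs $\epsilon/2$ at each endpoint. Put $\bar\mu(\theta)=E\psi_0(\mu(\theta)+\xi)$. The moment estimator minimizes, over $[-1,1]^n$, the convex function with gradient
$$F_i(x)=\sum_{j\ne i}\bar\mu(x_i+x_j)-\tilde d_i .$$

**A refinement round.** For a set $B$ of nodes, write $\|x\|_B^2=|B|^{-1}\sum_{j\in B}x_j^2$. Suppose that a public vector $\tilde\alpha\in[-1,1]^B$ satisfies $\|\tilde\alpha-\alpha\|_B\le1/\lambda$, where $\lambda\ge1$. We wish to estimate the parameters of a set $U$ disjoint from $B$.

Let $\psi$ be the bounded nondecreasing function that Lemma 2 constructs for this $\lambda$. Put $\Psi(z)=E\psi(\xi+z)$ and $D=\sup\psi-\inf\psi$. Each node $i\in B\cup U$ computes the weighted degree
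$$T_i(\tau)=\sum_{j\in B\setminus\{i\}}\psi\big(y_{ij}-\mu(\tau+\tilde\alpha_j)\big).$$
It publishes one draw $\hat\tau_i\in[-3,3]$ with density proportional to
$$\exp\{-\epsilon|T_i(\tau)|/(4D)\}. \tag{2.3}$$
This is the exponential mechanism of McSherry and Talwar (2007), with budget $\epsilon/2$.

The corresponding moment equation is
$$G_i(\tau;x):=\sum_{j\in B\setminus\{i\}}\Psi\big(\mu(x_i+x_j)-\mu(\tau+\tilde\alpha_j)\big)=0 .$$
Let $\tau_i(x)$ be its root in $[-3,3]$. Choose $\hat\alpha_B$ to minimize $\|\tau(x)-\hat\tau\|_B$ over
$$\mathcal C=\{x\in[-1,1]^B:\|x-\tilde\alpha\|_B\le1/\lambda\}.$$
For $i\in U$, choose $\hat\alpha_i$ to minimize $|\tau_i(x_i,\hat\alpha_B)-\hat\tau_i|$ over $x_i\in[-1,1]$. Our $k$-round protocol repeats this step along blocks of nodes that double in size.

## 3. ASYMPTOTIC RESULTS

### 3.1 Notation

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $M$. Put $\|x\|^2=n^{-1}\sum_ix_i^2$. The minimax rate of a class of procedures is the infimum of those $r$ for which some procedure in the class satisfies
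$$\sup_{\alpha\in[-1,1]^n}P_\alpha(\|\hat\alpha-\alpha\|>r)\le1/4 .$$
For central, fully interactive and sequential procedures, we denote these rates by
$$\mathcal R^{\rm cen}\le\mathcal R_k^{\rm full}\le\mathcal R_k^{\rm seq}.$$

Take $f$ upper semicontinuous. The score $s=-(\log f)'$ is nondecreasing. Set it equal to $-\infty$ to the left of the support and $+\infty$ to the right. For $\lambda>0$, let $x_-=\inf\{x:s(x)>-\lambda\}$ and $x_+=\sup\{x:s(x)<\lambda\}$. With $f(\pm\infty)=0$, define
$$I(\lambda)=\int_{x_-}^{x_+}s^2f+\lambda\{f(x_-)+f(x_+)\}=\int\min(|s|,\lambda)\,|df| . \tag{3.1}$$
In the last integral, $|s|=\infty$ at a jump of $f$. Thus $I(\infty)$ is the Fisher information, which may be infinite.

Let $\Lambda_m$ be the positive solution of $x^2=mI(\epsilon x)$, and put $\Lambda=\Lambda_n$. Starting from $\lambda_0=\Gamma_0=1$, define
$$\lambda_{t+1}=\sqrt{nI(\lambda_t)},\qquad
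\Gamma_{t+1}=\inf_{\lambda\ge1}\Big\{\sqrt{nI(\lambda)}+nI(\lambda)\sqrt{\Gamma_t/\lambda^3}\Big\}. \tag{3.2}$$

### 3.2 Main results

We begin with the accuracy of the two procedures of Section 2.2.

**Proposition 1.** *Assume (C1) and (C2).*

*(a) The moment estimator based on (2.2) satisfies $E\|\hat\alpha-\alpha\|^2\le C\{n^{-1}+(n\epsilon)^{-2}\}$.*

*(b) Let $|B|=m\ge8$, and let $\tilde\alpha$ be fixed with $\|\tilde\alpha-\alpha\|_B\le1/p$, where $p\ge1$. The refinement round with $\lambda=\max\{1,\min(p,\epsilon\Lambda_m)\}$ satisfies*
$$E(\hat\alpha_i-\alpha_i)^2\le\frac{C}{\min\{mI(p),\Lambda_m^2\}},\qquad i\in U.$$

**Theorem 1 (Minimax rates).** *Assume (C1) and (C2). For all $k\ge1$ and $0<\epsilon\le1$,*
$$\mathcal R^{\rm cen}\asymp\min\Big\{1,\frac1\Lambda\Big\},\qquad
\mathcal R^{\rm seq}_k\asymp\min\Big\{1,\frac1{\lambda_k}+\frac1\Lambda\Big\}.$$
*Moreover, $\mathcal R_k^{\rm seq}\asymp\mathcal R^{\rm cen}$ for every $k\ge k_0:=\lceil\log_2\log_2(2n)\rceil$.*

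**Theorem 2 (Full interaction).** *Assume (C1) and (C2). For all $k\ge1$ and $0<\epsilon\le1$,*
$$\mathcal R_k^{\rm full}\ge c\min\Big\{1,\frac1{\Gamma_k}+\frac1\Lambda\Big\}.$$

**Remark 1.** The two costs in Theorem 1 separate. The term $1/\Lambda$ is present even with a curator. The term $1/\lambda_k$ is the cost of stopping after $k$ rounds, and it does not depend on $\epsilon$.

**Remark 2.** The quantity (3.1) is the Fisher information of the exponential envelope used by Huber (1964). Clipped likelihood ratios govern private testing and one-parameter private estimation [Canonne et al. (2019); McMillan, Smith and Ullman (2022)]. Gupta et al. (2022) use a related smoothed information without privacy.

Our lower bounds start from a smooth prior, as in the van Trees method [Gill and Levit (1995)], and the central bound is related to the score attack of Cai, Wang and Zhang (2023). The one-round barrier resembles the inner-product bound of McGregor et al. (2010). The proof of Theorem 2 is a round elimination argument in the sense of Miltersen et al. (1998). Like Eden et al. (2023), it runs the nodes on mutually inconsistent rows. The new steps are the inequalities (6.8) and (6.9), which limit how much one round can increase the information about a node.

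## 4. APPLICATIONS

### 4.1 Exponential and Rayleigh weights

Lemma 1 gives $\lambda_1\asymp\sqrt n$ and $c\min(\sqrt n,n\epsilon)\le\Lambda\le2n\epsilon$. For fixed $f$ and $\epsilon$, we also have $\Lambda^2/n=I(\epsilon\Lambda)\to I(\infty)$. Theorem 1 therefore yields the following.

**Corollary 3.** *Under (C1) and (C2), the one-round minimax rate is of order*
$$\min\{1,\ n^{-1/2}+(n\epsilon)^{-1}\},$$
*and the noisy degrees (2.2) attain it. For fixed $f$ and $\epsilon$, this rate has the same order as $\mathcal R^{\rm cen}$ if and only if $I(\infty)<\infty$.*

Both continuous models of Luo and Qin (2022) have finite information. If $a_{ij}$ is exponential with rate $\alpha_i+\alpha_j$, then $-\log a_{ij}$ is $\log(\alpha_i+\alpha_j)$ plus a Gumbel error. Here the parameters range over a compact subinterval of $(0,\infty)$. In the Rayleigh model, $2\log a_{ij}$ is $\alpha_i+\alpha_j$ plus a reflected Gumbel error. In these models neither interaction nor a curator improves the rate.

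### 4.2 Pareto and uniform weights

Let $a_{ij}=e^{\alpha_i+\alpha_j}W_{ij}$, where the $W_{ij}$ are Pareto with any known tail index. Alternatively, let $a_{ij}$ be uniform on $[0,1/(\alpha_i+\alpha_j)]$, with parameters in a compact subinterval of $(0,\infty)$. In both cases a logarithmic transformation gives exponential errors, for which $I(\lambda)=\lambda+\min(\lambda,1)$.

Hence $\Lambda\asymp n\epsilon$ and $\lambda_{t+1}\asymp\sqrt{n\lambda_t}$. Taking $\lambda=\sqrt{n\Gamma_t}$ in (3.2) gives $\Gamma_{t+1}\le Cn^{3/4}\Gamma_t^{1/4}$.

**Corollary 4.** *In these two models, uniformly in $k\ge1$ and $1/n\le\epsilon\le1$,*
$$\mathcal R^{\rm cen}\asymp\frac1{n\epsilon},\qquad
\mathcal R_k^{\rm seq}\asymp n^{-1+2^{-k}}+\frac1{n\epsilon},\qquad
\mathcal R_k^{\rm full}\ge c\Big(n^{-1+4^{-k}}+\frac1{n\epsilon}\Big).$$

For fixed $\epsilon$, the sequential rates are $n^{-1/2},n^{-3/4},n^{-7/8},\dots$. For each fixed $k$, a sequential protocol with $2k+1$ rounds beats every fully interactive protocol with $k$ rounds by a power of $n$.

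### 4.3 Gamma and Weibull errors

Gamma and Weibull errors with shape $2-\gamma$, where $0<\gamma\le1$, have $I(\lambda)\asymp\lambda^\gamma$ for $\lambda\ge1$. This follows from (3.1) and the behavior $f(x)\asymp x^{1-\gamma}$ near zero. In this subsection the constants may also depend on $f$ and $\epsilon$.

**Corollary 5.** *Assume (C1) and (C2), fix $\epsilon$, and suppose that $I(\lambda)\asymp\lambda^\gamma$ for $\lambda\ge1$, where $0<\gamma\le1$. Put $\varrho=\gamma/(6-2\gamma)$. Uniformly in $k$,*
$$\mathcal R^{\rm cen}\asymp n^{-\frac1{2-\gamma}},\qquad
\mathcal R_k^{\rm seq}\asymp n^{-\frac{1-(\gamma/2)^k}{2-\gamma}},\qquad
\mathcal R_k^{\rm full}\ge c\,n^{-\frac{1-\varrho^k}{2-\gamma}} .$$
*In particular, $\Theta(\log\log n)$ rounds are necessary and sufficient to attain the central rate, with or without reuse of edges.*

*Proof.* We have $\Lambda\asymp n^{1/(2-\gamma)}$ and
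$$\log\lambda_{t+1}=\tfrac12\log n+\tfrac\gamma2\log\lambda_t+O(1).$$
Taking $\lambda=(n\Gamma_t)^{1/(3-\gamma)}$ in (3.2) gives
$$\log\Gamma_{t+1}\le(\tfrac12+\varrho)\log n+\varrho\log\Gamma_t+O(1).$$
Both affine maps are contractions with fixed point $(\log n)/(2-\gamma)$, which gives the displayed rates. Attaining the central rate forces $\varrho^k\log n=O(1)$. Sufficiency is part of Theorem 1. ☐

At shape $2$, which includes additive Rayleigh errors, $I(\lambda)\asymp\log(1+\lambda)$. For fixed $\epsilon$ we then have $\lambda_2\asymp\Lambda\asymp\sqrt{n\log n}$, so exactly two rounds are needed.

## 5. DISCUSSION

In model (2.1), the function $I$ decides whether the noisy degree sequence is adequate. When $I$ is bounded, no edge private procedure has a better rate. When $I$ grows as a power and $\epsilon$ is fixed, every one-round release loses a power of $n$, and no fixed number of rounds removes the loss.

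For fully interactive protocols we have determined the order of the number of rounds, but not the exact exponent for each $k\ge2$. In Corollary 4 its distance from $-1$ lies between $4^{-k}$ and $2^{-k}$. We have not treated discrete weights, an unknown density, growing parameters or approximate privacy. The results concern rates, and we make no claim about limit laws, running time or numerical performance.

## 6. APPENDIX

### 6.1 Preliminaries

Write $\nu(\lambda)=I(\lambda)/\lambda^2$.

#### 6.1.1 Log-concave densities

**Lemma 1.**

1. *We have $f\le1$, and $f\ge1/16$ on an interval of length $1/2$.*
2. *For all $x$ and $0<w\le1/2$, $P(|\xi-x|\le w)\ge wf(x)/32$.*
3. *The function $I$ is nondecreasing and concave, and $\min(\lambda,1)/256\le I(\lambda)\le2\lambda$.*
4. *The sequence $\lambda_t$ increases to the positive root $\lambda_\infty$ of $x^2=nI(x)$. Also $\Lambda\le\lambda_\infty\le2n$ and $\lambda_{k_0}\ge\lambda_\infty/2$.*
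5. *For $m\le n$, $(m/n)\Lambda\le\Lambda_m\le2m\epsilon$.*

*Proof.* (1) A log-concave density of variance one is at most $1$ [Lovász and Vempala (2007), Lemma 5.5]. By Chebyshev's inequality, $P(|\xi-E\xi|<2)\ge3/4$. So the interval $\{f\ge1/16\}$ has mass at least $3/4-4/16=1/2$, and hence length at least $1/2$.

(2) On the convex hull of $x$ and that interval, $f\ge f(x)/16$. The hull extends at least $1/4$ to one side of $x$.

(3) Monotonicity, concavity and the upper bound follow from (3.1), since $\int|df|=2\max f\le2$. The measure $|df|$ has mass at least $1/8$, of which at most $1/16$ lies on $\{|s|<1/16\}$. Thus $I(1)\ge1/256$, and concavity gives the lower bound.

(4) By (3), $\nu$ decreases strictly from $\infty$ to $0$, so $\lambda_\infty$ and $\Lambda_m$ are well defined. It also follows that $\max(1,\Lambda)\le\lambda_\infty\le2n$. If $\lambda_t\le\lambda_\infty$, then concavity and monotonicity give $\lambda_t\lambda_\infty\le\lambda_{t+1}^2\le\lambda_\infty^2$. Hence $\lambda_\infty/\lambda_t\le(2n)^{2^{-t}}$.

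(5) The upper bound follows from $I(\lambda)\le2\lambda$. At $x=(m/n)\Lambda$, concavity gives $mI(\epsilon x)\ge x^2$, so $x\le\Lambda_m$. ☐

#### 6.1.2 A monotone score function

**Lemma 2.** *Let $\lambda\ge1$ and $\nu=\nu(\lambda)$. There is a nondecreasing $\psi$ with $|\psi|\le C$ such that $\Psi(z)=E\psi(\xi+z)$ is continuously differentiable, $\Psi(0)=0$, and for $|z|\le6M$,*
$$\operatorname{Var}\psi(\xi+z)\le C\nu(1+\lambda|z|)^2, \tag{6.1}$$
$$c\nu\lambda(1+\lambda|z|)^{-3/4}\le\Psi'(z)\le C\nu\lambda(1+\lambda|z|). \tag{6.2}$$

*Proof.* We first work at one scale. Let $s_\lambda$ be $s$ clipped to $[-\lambda,\lambda]$. Let $\bar f=f$ on $[x_-,x_+]$, and continue it by $f(x_\pm)e^{-\lambda|x-x_\pm|}$ on either side. Then $\bar f\ge f$ and $\bar f'=-s_\lambda\bar f$. The measure $ds_\lambda$ is carried by $[x_-,x_+]$, so
$$\int f\,ds_\lambda=\int\bar f\,ds_\lambda=\int s_\lambda^2\bar f=I(\lambda).$$
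The derivative of $\bar f^{1/2}$ has $L^2$ norm $\sqrt{I(\lambda)}/2$. By the triangle inequality,
$$\|s_\lambda(\cdot+z)\bar f^{1/2}\|_2\le\sqrt{I(\lambda)}\,(1+\lambda|z|/2).$$
Using $f\le\bar f$, integration by parts and the Cauchy–Schwarz inequality, we also get
$$\int f(x-z)\,ds_\lambda(x)\le I(\lambda)(1+\lambda|z|/2).$$

Put $\phi_\lambda(x)=\frac12\int_{-1/\lambda}^{1/\lambda}s_\lambda(x+u)\,du$. This function is nondecreasing, satisfies $|\phi_\lambda|\le1$, and has $E\phi_\lambda(\xi+z)^2\le C\nu(1+\lambda|z|)^2$. Moreover,
$$\frac d{dz}E\phi_\lambda(\xi+z)=\frac12\int P(|\xi+z-x|\le1/\lambda)\,ds_\lambda(x).$$
This derivative is continuous and at most $C\nu\lambda(1+\lambda|z|)$. By Lemma 1(2), it is at least $c\nu\lambda$ when $|z|\le1/(2\lambda)$.

We now combine scales. Let $\ell_r=2^{-r}\lambda$ for $0\le r\le r_0$, where $1\le\ell_{r_0}<2$. Put $\nu_r=\nu(\ell_r)$. Lemma 1(3) gives $\nu_r\ge2^r\nu$ and $\nu_{r_0}\asymp1$. Let $w_r=2^{-r/4}\sqrt{\nu/\nu_r}\le2^{-3r/4}$. Let $\phi^*(x)$ be $x-E\xi$ clipped to $[-6M-2,6M+2]$. Define
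$$\psi=\sum_{r=0}^{r_0}w_r\phi_{\ell_r}+w_{r_0}\phi^*-\text{constant},$$
with the constant chosen so that $\Psi(0)=0$.

Then $|\psi|\le C$. Since $w_r\sqrt{\nu_r}=2^{-r/4}\sqrt\nu$, Minkowski's inequality gives (6.1). Also
$$2^{-3r/4}\nu\lambda\le w_r\nu_r\ell_r\le2^{-r/4}\nu\lambda,\qquad w_{r_0}\asymp w_{r_0}\nu_{r_0}\ell_{r_0}.$$
Summing over $r$ gives the upper bound in (6.2).

For the lower bound, keep only the term with the smallest $r$ such that $|z|\le1/(2\ell_r)$. It has $2^r\le\max(1,4\lambda|z|)$. If no such $r\le r_0$ exists, then $2^{r_0}<2\lambda|z|$. In that case keep the term $\phi^*$, whose mean has derivative at least $3/4$ for $|z|\le6M$. ☐

#### 6.1.3 Tools for the lower bounds

**Lemma 3.** *For each $\lambda>0$ we can write $f=g+b$, where $g$ is absolutely continuous, $0\le b\le f$, and*
$$\int\frac{g'^2}f\le CI(\lambda),\qquad\int b\le C\frac{I(\lambda)}{\lambda^2},\qquad\int|db|\le C\frac{I(\lambda)}\lambda. \tag{6.3}$$

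*Proof.* Let $\chi(x)=\min\{1,\lambda\operatorname{dist}(x,(x_-,x_+)^c)\}$, and put $g=\chi f$. Let $A=f(x_-)+f(x_+)\le I(\lambda)/\lambda$.

The set $\{\chi<1\}$ consists of the tails outside $(x_-,x_+)$ and the inner strips of width at most $1/\lambda$ next to them. The tails have mass at most $A/\lambda$. On the strips $f\le ef(x_\pm)$, because $|s|<\lambda$ there. Hence $\int b\le P(\chi(\xi)<1)\le4A/\lambda$.

Next, $g'^2/f\le2s^2f1_{(x_-,x_+)}+2\lambda^2f1_{\{\chi<1\}}$, which gives the first bound. Finally, the variation of $b$ on the tails is $A$, and $|b'|\le2\lambda f$ on the strips. ☐

**Smoothing.** Convolve $f$, $g$ and $b$ with a Gaussian density of small variance, keeping the original function $I$. The bounds (6.3) persist, the first by the Cauchy–Schwarz inequality. We still have $\|f'\|_1\le2$, and $f\ge1/32$ on an interval of length $1/4$. The lower-bound proofs use only these properties of $f$.

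As the variance tends to zero with $n$ fixed, the law of $Y$ converges in total variation, uniformly in $\alpha$. We may therefore assume in those proofs that $f,g,b$ are smooth and $f>0$.

Let $q(\Pi\mid Y)$ be the density of the output relative to its law at $Y=0$. By privacy, $q$ is bounded above and away from zero. Thus $p(\Pi\mid\alpha)=E_\alpha q(\Pi\mid Y)$ is continuously differentiable in $\alpha$, and we may differentiate under the integral. Write $\partial_i=\partial/\partial\alpha_i$. Let $\rho(a)=\cos^2(\pi a/2)$ on $[-1,1]$, so that $\|\rho'\|_1=2$ and $\int\rho'^2/\rho=\pi^2$.

**Lemma 4.** *Let the $\alpha_i$ be independent with density $\rho$. Suppose that $E|\partial_i\log\{\rho(\alpha_i)p(\Pi\mid\alpha)\}|\le L$ for every $i$. Then every estimator based on $\Pi$ satisfies*
$$P\{\|\hat\alpha-\alpha\|>1/(12L)\}\ge3/4.$$

*Proof.* Consider the conditional density of $\alpha_i$ given $\Pi$ and the other parameters. Its supremum is at most half its total variation, and the mean of this variation is at most $L$. Hence $P(|\hat\alpha_i-\alpha_i|\le r)\le rL$. Take $r=1/(8L)$. By Markov's inequality, with probability at least $3/4$, more than half the coordinates have error greater than $r$. ☐

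Fix a node $i$. For a function $u$ on the line, write
$$u_j(y)=u\big(y-\mu(\alpha_i+\alpha_j)\big),\qquad\dot u_j=\partial_iu_j=\partial_ju_j .$$
The equality of these two derivatives is what connects the information about different nodes. For the functions used below, $\int\dot u_j=0$ and $\|\dot u_j\|_1\le M\|u'\|_1$. Ratios such as $\dot f_j/f_j$ are always evaluated at $y_{ij}$. In this notation,
$$\partial_i\log p(\Pi\mid\alpha)=E\Big[\sum_{j\ne i}\dot f_j/f_j\ \Big|\ \Pi,\alpha\Big]. \tag{6.4}$$

Let $R_j(y)$ be the factor by which $q(\Pi\mid Y)$ changes when $y_{ij}$ is replaced by $y$. Then $e^{-\epsilon}\le R_j\le e^\epsilon$. For a local protocol, $R_j=R_{ij}R_{ji}$, where $R_{ij}$ comes from the messages of $i$ and $R_{ji}$ from those of $j$. Each factor is at most $e$.

**Lemma 5.** *Let $\mathcal H$ be generated by $\Pi$, $\alpha$ and all weights except $y_{ij}$. If $u$ and $v$ are integrable functions determined by $\mathcal H$, then*
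$$E\Big[\frac{v}{f_j}\int uR_j\ \Big|\ \mathcal H\Big]=\Big(\int v\Big)\,E\Big[\frac u{f_j}\ \Big|\ \mathcal H\Big].$$

*Proof.* Let $w(y)$ be $q(\Pi\mid Y)$ as a function of $y_{ij}=y$. The conditional density of $y_{ij}$ is $f_jw/\int f_jw$, and $R_j(y)=w(y)/w(y_{ij})$. Both sides equal $\int v\int uw/\int f_jw$. ☐

### 6.2 Proof of Proposition 1

**(a)** Chebyshev's inequality gives $\bar\mu'\ge3/(4M)$ on $[-2,2]$. Put $d=\hat\alpha-\alpha$. Optimality gives $\langle F(\hat\alpha),d\rangle\le0$. Since $\sum_{i<j}(d_i+d_j)^2\ge(n-2)\sum_id_i^2$,
$$\frac{3(n-2)}{4M}\sum_id_i^2\le\langle F(\hat\alpha)-F(\alpha),d\rangle\le-\langle F(\alpha),d\rangle .$$
Apply the Cauchy–Schwarz inequality and $EF_i(\alpha)^2\le C(n+\epsilon^{-2})$.

**(b)** Put $N=m\nu(\lambda)$. In Steps 1–3 assume that $N\ge1/\epsilon$, and set
$$g_0=\sqrt N+1/\epsilon,\qquad\Delta=g_0/(N\lambda)\le2/\lambda .$$
Since $\lambda\le p$, we have $\alpha_B\in\mathcal C$. All arguments of $\Psi$ below lie in $[-6M,6M]$.

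*Step 1: the roots.* Let $x_B\in\mathcal C$ and $|x_i|\le1$. The function $G_i(\cdot\,;x)$ is strictly decreasing, nonnegative at $-3$ and nonpositive at $3$. Its root is therefore well defined.

At least $m/2$ nodes $j\in B\setminus\{i\}$ have $|x_j-\tilde\alpha_j|\le2/\lambda$. By (6.2),
$$cN\lambda(1+\lambda|\tau-x_i|)^{-3/4}\le-\partial_\tau G_i(\tau;x)\le CN\lambda(1+\lambda|\tau-x_i|). \tag{6.5}$$
Also $|\Psi(z)|\le C\nu(1+\lambda|z|)^2$, so $|G_i(x_i;x)|\le CN$. Integrating the lower bound in (6.5) gives
$$|\tau_i(x)-x_i|\le C/\lambda. \tag{6.6}$$
Thus (6.5) also holds with $\tau_i(x)$ in place of $x_i$, with other constants.

*Step 2: the reports.* Write $\tau_i=\tau_i(\alpha)$ and $G(\tau)=G_i(\tau;\alpha)=ET_i(\tau)$. By (6.1) and (6.6), $\operatorname{Var}T_i(\tau_i)\le CN$. The difference $T_i(\tau)-T_i(\tau_i)$ is a sum of independent bounded terms of one sign, so its variance is at most $C|G(\tau)|$. Bernstein's inequality gives
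$$P(|T_i(\tau)-G(\tau)|>z)\le2\exp\Big\{-\frac{cz^2}{N+|G(\tau)|+z}\Big\}.$$

Let $u\ge1$. At those of the points $\tau_i\pm u\Delta$ that lie in $[-3,3]$, (6.5) gives $|G|\ge4c_1g_0u^{1/4}$ for a constant $c_1>0$. Choose an interval $H\subset[-3,3]$ of length $\Delta$ with endpoint $\tau_i$. On $H$, (6.5) gives $|G|\le Cg_0$.

Apply Bernstein's inequality at $\tau_i\pm u\Delta$ and at the ends of $H$, and use the monotonicity of $T_i$. For $u$ above a constant, with probability at least $1-Ce^{-cu^{1/4}}$,

- $|T_i(\tau)|\ge2c_1g_0u^{1/4}$ whenever $|\tau-\tau_i|\ge u\Delta$;
- $|T_i(\tau)|\le c_1g_0u^{1/4}$ on $H$.

Since $\epsilon g_0\ge1$ and $D\le C$, the density (2.3) yields
$$P(u\Delta\le|\hat\tau_i-\tau_i|\le2u\Delta)\le Cue^{-cu^{1/4}}.$$
Summing over dyadic $u$ gives $E(\hat\tau_i-\tau_i)^2\le C\Delta^2$.

*Step 3: inversion.* Implicit differentiation gives
$$d\tau_i=\sum_{j\in B\setminus\{i\}}\omega_{ij}(dx_i+dx_j),\qquad
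\omega_{ij}=\frac{\Psi'(z_{ij})\mu'(x_i+x_j)}{\sum_l\Psi'(z_{il})\mu'(\tau_i(x)+\tilde\alpha_l)},$$
where $z_{ij}=\mu(x_i+x_j)-\mu(\tau_i(x)+\tilde\alpha_j)$. By (6.2), (6.5) and (6.6),
$$M^{-2}\le\sum_j\omega_{ij}\le M^2,\qquad\sum_j\omega_{ij}^2\le C/m,$$
and $\omega_{ij}\ge c/m$ whenever $|x_j-\tilde\alpha_j|\le4/\lambda$. At least $7m/8$ nodes satisfy this last condition along the whole segment from $\alpha_B$ to $\hat\alpha_B$.

Integrate along that segment and divide each row by its sum. With $d=\hat\alpha_B-\alpha_B$, we obtain $d+\mathbf Pd=r$, where
$$\|r\|_B\le M^2\|\tau(\hat\alpha)-\tau(\alpha)\|_B\le2M^2\|\hat\tau-\tau(\alpha)\|_B .$$
The matrix $\mathbf P$ is stochastic, any two of its rows have common mass at least $c$, and $\|\mathbf Pr\|_\infty\le C\|r\|_B$.

Put $v=\mathbf Pd$, so that $v+\mathbf Pv=\mathbf Pr$. Writing $\operatorname{osc}v=\max v-\min v$, we have
$$\operatorname{osc}v\le(1-c)\operatorname{osc}v+2\|\mathbf Pr\|_\infty,\qquad
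2\|v\|_\infty\le\|\mathbf Pr\|_\infty+\operatorname{osc}v .$$
Hence $\|d\|_B\le C\|r\|_B$, and Step 2 gives $E\|d\|_B^2\le C\Delta^2$.

For $i\in U$, the root $\tau_i(x)$ has slope at least $M^{-2}$ in $x_i$ and is $C$-Lipschitz in $x_B$ for $\|\cdot\|_B$. The definition of $\hat\alpha_i$ gives
$$|\hat\alpha_i-\alpha_i|\le2M^2|\tau_i(\alpha_i,\hat\alpha_B)-\hat\tau_i|\le C(|\hat\tau_i-\tau_i|+\|d\|_B).$$
Thus $E(\hat\alpha_i-\alpha_i)^2\le C\Delta^2$.

*Step 4: the choice of $\lambda$.* By definition, $m\nu(\epsilon\Lambda_m)=\epsilon^{-2}$. If $\epsilon\Lambda_m\ge1$, then $N\ge\epsilon^{-2}$ and
$$\Delta^2\le\frac4{mI(\lambda)}=\frac4{\min\{mI(p),\Lambda_m^2\}}.$$
Otherwise $\lambda=1$, $N\asymp m$ and $N<\epsilon^{-2}$. If $N\ge1/\epsilon$, then $\Delta\le C/(m\epsilon)\le C/\Lambda_m$ by Lemma 1(5). If $N<1/\epsilon$, then $\Lambda_m\le C$ and the claim is trivial. ☐

### 6.3 Proof of Theorem 1

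**Upper bounds.** By Lemma 1(4), it is enough to treat $k\le k_0$. Split the nodes into two halves. In each half choose disjoint blocks $B_0,\dots,B_{k-1}$ of sizes $m_t=\lfloor n2^{t-k-1}\rfloor\ge8$.

Run the following procedure for both halves in parallel. Round $t+1$ is a refinement round with $B=B_t$. For $t<k-1$ take $U=B_{t+1}$, and for $t=k-1$ take $U$ to be the opposite half. Each edge is used in at most one round, and each endpoint reads it at most once. The protocol is therefore sequential and $\epsilon$-edge private.

Put $\bar\lambda_t=\min(\lambda_t,\Lambda)$, and note that $nI(\bar\lambda_t)\ge\bar\lambda_{t+1}^2$. For a small constant $a\le1$, set
$$p_t=\max\{1,\ a16^{t-k}\bar\lambda_t\}.$$
Round $t+1$ uses $p=p_t$ and takes the current estimates on $B_t$ as $\tilde\alpha$. Whenever $p_t=1$, which includes $t=0$, use zero as the estimate at stage $t$. Say that stage $t$ succeeds if its estimates have root mean square error at most $1/p_t$.

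Suppose that stage $t$ succeeds and $p_{t+1}>1$, and put $j=k-t$. Since $m_t\ge n2^{-j-2}$, concavity and Lemma 1(5) give
$$\min\{m_tI(p_t),\Lambda_{m_t}^2\}\ge a\,32^{-j}\bar\lambda_{t+1}^2/16 .$$
The edges of round $t+1$ are independent of the past. By Proposition 1(b) and Markov's inequality, stage $t+1$ fails with conditional probability at most $Ca8^{-j}$.

For small $a$, the sum over $j$ and both halves is at most $1/4$. Hence $\mathcal R_k^{\rm seq}\le1/p_k$, as required. Taking $k=k_0$ gives $\mathcal R^{\rm cen}\le\mathcal R^{\rm seq}_{k_0}\le C\min(1,1/\Lambda)$.

**The central lower bound.** Give the parameters the prior of Lemma 4. Apply (6.4), Lemma 3, and Lemma 5 with $v=f_j$. Since $\int\dot b_j=0$,
$$\partial_i\log p(\Pi\mid\alpha)=E\Big[\sum_j\dot g_j/f_j+\sum_j\int\dot b_j(R_j-1)\ \Big|\ \Pi,\alpha\Big].$$
Given $\alpha$, the terms of the first sum are independent and centered, so its $L^2$ norm is at most $C\sqrt{nI(\lambda)}$. The second sum is bounded by $Cn\epsilon I(\lambda)/\lambda$. At $\lambda=\epsilon\Lambda$ both bounds are $C\Lambda$. Therefore
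$$E\big[\partial_i\log\{\rho(\alpha_i)p(\Pi\mid\alpha)\}\big]^2\le\pi^2+C\Lambda^2. \tag{6.7}$$
Lemma 4 gives $\mathcal R^{\rm cen}\ge c\min(1,1/\Lambda)$.

**The sequential lower bound.** With the same prior, define
$$J_t=\max_iE\big[\partial_i\log\{\rho(\alpha_i)p(\Pi_t\mid\alpha)\}\big]^2 ,$$
so that $J_t\ge J_0=\pi^2$. We claim that
$$J_{t+1}\le J_t+CnI(\sqrt{J_t}). \tag{6.8}$$

Fix $i$, and let $\mathcal N$ be the set of $j$ such that edge $(i,j)$ is used in round $t+1$. This set is determined by $\Pi_t$, and all sums below run over it. Given $(\Pi_t,\alpha)$, the weights used in this round are independent with their original laws, because the likelihood of $\Pi_t$ does not involve them. The round adds to the score the increment
$$S=E\Big[\sum_j\dot f_j/f_j\ \Big|\ \Pi_{t+1},\alpha\Big],$$
which is centered given $(\Pi_t,\alpha)$. It suffices to show that $ES^2\le CnI(\lambda)$ for $\lambda=\sqrt{J_t}$. Write $\nu=\nu(\lambda)$.

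*Centering the rough part.* Choose a smooth probability density $h$, supported on the interval where $f\ge1/32$, with $h+|h'|\le Cf$. In Lemma 3, move $(\int b)h$ from $b$ to $g$, keeping the names. Then $f=g+b$ and
$$\int b=0,\quad\int\frac{g'^2}f\le CI(\lambda),\quad\|b\|_1^2\le\int\frac{b^2}f\le C\nu,\quad\|b\|_1+\|b'\|_1\le C .$$

*Conditional scores.* For $j\in\mathcal N$, let $\zeta_j$ be the conditional density of $\alpha_j$ given
$$\Pi_t,\quad\alpha_i,\quad(\alpha_l:l\in\mathcal N,\ l<j),\quad(y_{il}:l\in\mathcal N,\ l>j).$$
It equals $\rho$ times a positive continuously differentiable function, so it vanishes at $\pm1$. Put $S_j=\zeta_j'(\alpha_j)/\zeta_j(\alpha_j)$.

The densities of the listed weights do not involve $\alpha_j$. Hence $S_j$ is a conditional expectation of $\partial_j\log\{\rho(\alpha_j)p(\Pi_t\mid\alpha)\}$, and
$$E[S_j^21_{\{j\in\mathcal N\}}]\le J_t .$$
Note also that $S_j$ does not involve $y_{il}$ for $l\le j$.

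*A decomposition of $S$.* For a bounded function $R$, set
$$X_j[R]=\frac{h_j}{f_j}\int(\dot b_j+S_jb_j)R+\frac{\dot h_j}{f_j}\int b_jR .$$
We have $\int h_j=1$ and $\int\dot h_j=0$. By Lemma 5, $X_j[R_{ij}R_{ji}]$ has the same conditional mean as $(\dot b_j+S_jb_j)/f_j$, given $(\Pi_{t+1},\alpha)$. Therefore
$$S=E[U_1-U_2+U_3+U_4\mid\Pi_{t+1},\alpha],$$
where
$$U_1=\sum_j\frac{\dot g_j}{f_j},\quad U_2=\sum_jS_j\frac{b_j}{f_j},\quad U_3=\sum_jX_j[R_{ij}],\quad U_4=\sum_jX_j[R_{ij}(R_{ji}-1)] .$$
Here $R_{ij}$ and $R_{ji}$ are likelihood ratios of round $t+1$ only. Each of the four sums has orthogonal terms, for the following reasons.

1. Given $(\Pi_t,\alpha)$, the terms of $U_1$ are independent and centered. Thus $EU_1^2\le CnI(\lambda)$.

2. Given $(\Pi_t,\alpha)$, reveal the weights $y_{ij}$ in decreasing order of $j$. Then $S_j$ is known before $y_{ij}$ is revealed, and $b_j/f_j$ is centered. The terms of $U_2$ are martingale differences, so $EU_2^2\le Cn\nu J_t$.

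3. Condition on $\Pi_t$, $\alpha_i$, $(y_{il})_{l\in\mathcal N}$ and $Z_{i,t+1}$. This determines every function $R_{ij}$. Now reveal the parameters $\alpha_j$, $j\in\mathcal N$, in increasing order. The term $X_j[R_{ij}]$ is known once $\alpha_j$ is revealed. Just before that, the density of $\alpha_j$ is proportional to $\zeta_j(\alpha_j)f_j(y_{ij})$. By construction,
$$\zeta_j(\alpha_j)f_j(y_{ij})X_j[R_{ij}]=\partial_j\Big\{\zeta_j(\alpha_j)h_j(y_{ij})\int b_jR_{ij}\Big\}.$$
The right side integrates to zero over $\alpha_j\in[-1,1]$. So the terms of $U_3$ are martingale differences.

4. Condition on $\Pi_t$, $\alpha$, $Y$ and $Z_{i,t+1}$. The messages of the other nodes are independent, and each likelihood ratio $R_{ji}(y)$ has mean one. So the terms of $U_4$ are independent and centered.

By privacy, $R_{ij}$ and $R_{ji}$ are at most $e$. The square of the $j$th term of $U_3$ or $U_4$ is therefore at most $C(1+\nu S_j^2)$. Altogether,
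$$ES^2\le Cn\{I(\lambda)+1+\nu J_t\}\le CnI(\lambda),$$
because $\nu J_t=I(\lambda)\ge1/256$. This proves (6.8).

*Iteration.* By (6.7) and Lemma 1(4), $\sqrt{J_t}\le C_1\lambda_\infty$ for a constant $C_1\ge1$. Since $x^2\le nI(x)$ for $x\le\lambda_\infty$, we get $J_t\le C_1^2nI(\sqrt{J_t})$. Thus (6.8) gives $J_{t+1}\le KnI(\sqrt{J_t})$ for a constant $K\ge\pi$.

Concavity gives $I(Kx)\le KI(x)$, so $J_t\le K^2\lambda_t^2$ by induction. Lemma 4 yields $\mathcal R_k^{\rm seq}\ge c/\lambda_k$. Together with the central lower bound, this proves the theorem. ☐

### 6.4 Proof of Theorem 2

We prove a stronger statement by induction on $t$, for a sufficiently large constant $K\ge1$.

**Claim.** *Consider any network with at most $n$ nodes and any $t$-round protocol with $\epsilon\le1$. Fix a node $i$ and a value of $\alpha_i$. Let the other parameters be independent, with continuously differentiable densities $\rho_j$ that vanish outside $[-1,1]$ and satisfy $\sum_{j\ne i}\|\rho_j'\|_1\le nV$. Then*
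$$E|\partial_i\log p(\Pi_t\mid\alpha)|\le K\Gamma_t(1+V).$$

For $t=0$ the left side is zero. Assume the claim for $t-1$, and note that $\Gamma_{t-1}\ge1$. Fix $\lambda\ge1$, and take $g,b$ from Lemma 3, without centering. By (6.4) and Lemma 5,
$$\partial_i\log p(\Pi_t\mid\alpha)=E\Big[\sum_j\dot g_j/f_j+\sum_jD_j\ \Big|\ \Pi_t,\alpha\Big],\qquad D_j=\int\dot b_jR_{ij}R_{ji}.$$
The ratios now involve all $t$ rounds. The first sum has second moment at most $CnI(\lambda)$. Also $\sum_jD_j^2\le Cn\{I(\lambda)/\lambda\}^2\le CnI(\lambda)$. We will show that for $j\ne l$,
$$|ED_jD_l|\le C\|b\|_1\|b'\|_1\big\{\|\rho_j'\|_1+K\Gamma_{t-1}(1+V)\big\}. \tag{6.9}$$

*Removing one round.* We have
$$ED_jD_l=\iint E\big[\dot b_j(y)\dot b_l(y')\,R_{ji}(y)R_{li}(y')\,R_{ij}(y)R_{il}(y')\big]\,dy\,dy'.$$
Given $Y$, the factor $R_{ji}(y)R_{li}(y')$ is a change of measure. It produces the run in which node $j$ uses $y$ in place of $y_{ij}$, node $l$ uses $y'$ in place of $y_{il}$, and every other node, including $i$, uses its true row.

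Put $z=(Y_i,Y_l,y,y')$. The remaining factor $R_{ij}(y)R_{il}(y')$ depends only on $z$, $\Pi_{t-1}$ and $Z_{it}$. Averaging over $Z_{it}$ leaves a function $\varphi_z(\Pi_{t-1})$ with values in $[0,e^2]$.

For fixed $z$, the first $t-1$ rounds of this run form a private protocol on the network without $i$ and $l$. Indeed, the kernels of $i$ and $l$ now depend only on the earlier transcript, so node $j$ can issue their messages at no privacy cost.

Let $p_z$ be the likelihood of this smaller protocol. Let $\Phi_z(\alpha)$ be the mean of $\varphi_z(\Pi_{t-1})$ under $p_z(\cdot\mid\alpha)$. Then
$$0\le\Phi_z\le e^2,\qquad|\partial_j\Phi_z(\alpha)|\le e^2E_\alpha|\partial_j\log p_z(\Pi_{t-1}\mid\alpha)|. \tag{6.10}$$

*Integration by parts.* Write $f_{uv}=f(y_{uv}-\mu(\alpha_u+\alpha_v))$. For $v\ne i,l$, let $\sigma_v=\rho_vf_{iv}f_{lv}$, regarded as a function of $\alpha_v$. Then
$$ED_jD_l=\int\rho_l\,f_{il}\,\dot b_l(y')\,\dot b_j(y)\,\Phi_z(\alpha)\prod_{v\ne i,l}\sigma_v\ dz\prod_{v\ne i}d\alpha_v .$$
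Since $\dot b_j=\partial_jb_j$, integration by parts in $\alpha_j$ replaces $\dot b_j\sigma_j\Phi_z$ by
$$-b_j\sigma_j'\Phi_z-b_j\sigma_j\,\partial_j\Phi_z . \tag{6.11}$$
Because $\|f'\|_1\le2$, for every $v\ne i,l$ we have
$$\iint\|\sigma_v'\|_1\,dy_{iv}\,dy_{lv}\le\|\rho_v'\|_1+4M. \tag{6.12}$$
The first term in (6.11) therefore contributes at most $C\|b\|_1\|b'\|_1(\|\rho_j'\|_1+4M)$ in absolute value.

For the second term, fix $z$, $\alpha_l$ and $\alpha_j$. The parameters $\alpha_v$, $v\ne i,j,l$, are then integrated against the independent densities $\sigma_v/\|\sigma_v\|_1$. Put
$$V'=\frac1n\sum_{v\ne i,j,l}\frac{\|\sigma_v'\|_1}{\|\sigma_v\|_1}.$$
Apply (6.10) and the induction hypothesis to node $j$ in the smaller protocol. The average of $|\partial_j\Phi_z|$ is at most $e^2K\Gamma_{t-1}(1+V')$.

This bound does not involve $y$, $y'$ or $\alpha_j$. Integration over $y$ and $y'$ thus contributes a factor of at most $M\|b\|_1\|b'\|_1$. Given $\alpha_l$, the density of $(y_{iv},y_{lv})$ is $\|\sigma_v\|_1$, so (6.12) gives $EV'\le V+4M$. This proves (6.9).

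*Completing the induction.* Sum (6.9) over $j\ne l$, and use $\|b\|_1\|b'\|_1\le CI(\lambda)^2/\lambda^3$. By Jensen's inequality,
$$E|\partial_i\log p(\Pi_t\mid\alpha)|\le C_2\sqrt K\,(1+V)\Big\{\sqrt{nI(\lambda)}+nI(\lambda)\sqrt{\Gamma_{t-1}/\lambda^3}\Big\},$$
where $C_2$ depends only on $M$. Take $K\ge C_2^2$ and the infimum over $\lambda\ge1$. This proves the claim.

Finally, take $\rho_j=\rho$, so that $V=2$, and average over $\alpha_i$. Lemma 4 applies with $L=2+3K\Gamma_k$ and gives $\mathcal R_k^{\rm full}\ge c/\Gamma_k$. Since also $\mathcal R_k^{\rm full}\ge\mathcal R^{\rm cen}$, the theorem follows. ☐
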